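\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\dom}{\mathbf{dom}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pol}{\boldsymbol{P}}
\newcommand{\nw}{\mathcal{N}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\Prule}{\mathcal{P}^{\infty}_{\mathrm{rule}}}
\newcommand{\Plin}{\mathcal{P}^{\infty}_{\mathrm{lin}}}
\newcommand{\Geq}{\Gamma_{\mathrm{eq}}}
\newcommand{\Gs}{\Gamma_{\mathrm{s}}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\Glin}{\Gamma_{\mathrm{lin}}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\rel}[1]{\mathtt{#1}}
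\newcommand{\Global}{\rel{Global}}
\newcommand{\Dom}{\rel{Dom}}
\newcommand{\fact}{\mathit{fact}}

\title{The Decidability Frontier of Parallel-Correctness\\ for First-Order Quantifier Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query is parallel-correct under a distribution policy if evaluating it separately on every server always yields its answer on the whole database. Geck, Ketsman, Neven and Schwentick studied this property for unions of conjunctive queries with negation and asked for the exact frontier of decidability within first-order logic. We determine this frontier for all fragments defined by quantifier patterns, assuming rule-based policies over an infinite universe, unrestricted schemas and active-domain semantics. For each fragment, with or without equality, each of parallel-correctness, parallel-soundness and parallel-completeness is coNP-complete, EXPTIME-complete, coNEXPTIME-complete or undecidable. Without equality, the frontiers differ. For the prefix $\exists\exists\forall$, parallel-correctness is decidable although parallel-completeness is not, and for $\forall\forall\exists$ the opposite holds. For the same policies, all three problems are undecidable for conjunctive queries with negation once a single negated atom may contain a single wildcard.
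\end{abstract}

\section{Introduction}

In the massively parallel communication model of Koutris and Suciu~\cite{KS11}, the simplest algorithms use one round. A distribution policy sends each fact to some servers, every server evaluates the query on what it has received, and the results are collected. Ameloot et al.~\cite{AGKNS15} call a query \emph{parallel-correct} under a policy if this procedure gives the right answer on every instance. The property has two halves. \emph{Parallel-soundness} says that no wrong answer is produced, and \emph{parallel-completeness} says that no answer is lost.

Geck, Ketsman, Neven and Schwentick~\cite{GKNS} proved that all three properties are coNEXPTIME-complete for unions of conjunctive queries with negation, under rule-based policies over finite universes. They note that parallel-correctness is undecidable for first-order logic, and the first of their open problems is to locate the exact frontier. Over a finite universe one can try all instances, so the question concerns infinite universes. We therefore keep their rules and let the variables range over all data values.

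As in the classical decision problem, we measure queries by their quantifiers. The \emph{patterns} of a formula in negation normal form are the quantifier words along the branches of its syntax tree. Unions of conjunctive queries with negation have patterns in $\exists^*$. We classify every fragment obtained by prescribing a set of patterns that is closed under subwords. Table~\ref{tab} lists the maximal decidable fragments. The same table gives the frontier for prenex queries with a prescribed prefix.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Equality & Rules & Problem & Maximal decidable sets\\
\hline
yes & linear or all & all three & $\langle\exists\forall\forall,\forall\exists\exists\rangle$\\
no & all & soundness & $\langle\exists\forall\forall,\forall\exists\exists\rangle$, $\langle\exists\exists\forall,\forall\exists\exists\rangle$\\
no & all & correctness & $\langle\exists\forall\forall,\forall\exists\exists\rangle$, $\langle\exists\exists\forall,\forall\exists\exists\rangle$\\
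no & all & completeness & $\langle\exists\forall\forall,\forall\exists\exists\rangle$, $\langle\forall\forall\exists,\exists\forall\forall\rangle$\\
no & linear & all three & $\langle\exists\exists\forall\forall,\forall\forall\exists\exists\rangle$\\
\hline
\end{tabular}
\caption{The maximal decidable pattern sets other than $\exists^*\cup\forall^*$, which is decidable in every row. The first column says whether queries may use equality. A rule is linear if it repeats no variable. Angle brackets denote closure under subwords.}
\label{tab}
\end{table}

Every decidable case is complete for coNP, EXPTIME or coNEXPTIME. Thus, among these fragments, the coNEXPTIME upper bound of~\cite{GKNS} extends exactly as far as decidability does.

In the main theorems of~\cite{GKNS} on negation, the three problems have the same complexity. Beyond that class they come apart. For equality-free queries with prefix $\exists\exists\forall$, one can decide whether a query is both parallel-sound and parallel-complete, but not whether it is parallel-complete. The undecidability arises because a rule with a repeated variable lets a server test equality even if the query cannot. For a parallel-sound query, however, we show that counter-examples to completeness survive the duplication of data values. This makes such equality tests harmless and yields small counter-examples.

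Finally, we show how close undecidability is to the queries of~\cite{GKNS}. There, every variable of a negated atom must also occur positively. One exception, a single atom of the form $\neg R(x,y,\_)$, makes all three problems undecidable for our policies, even without union.

\bigskip\noindent
\textbf{Outline.} Sections~\ref{sec:rel} and~\ref{sec:def} cover related work and definitions. Section~\ref{sec:free} treats queries without quantifier alternation. Section~\ref{sec:sat} provides the small models that are needed for the classification in Section~\ref{sec:main}. Wildcards are the subject of Section~\ref{sec:wild}, and Section~\ref{sec:disc} lists remaining questions.

\section{Related work}\label{sec:rel}

Parallel-correctness of conjunctive queries is $\Pi^p_2$-complete~\cite{AGKNS15}. Besides union and negation~\cite{GKNS}, later work has considered bag semantics~\cite{KNV25}, Datalog~\cite{KAK18,NSSV19} and distributions described by constraints~\cite{GNS20}. We know of no earlier classification by quantifier structure. Two devices in our reductions come from~\cite{GKNS}: a nullary fact that is withheld from a node, and an extra column that stores several instances in one.

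The classification of prefix classes for satisfiability is presented by B\"orger, Gr\"adel and Gurevich~\cite{BGG}. Our undecidability proofs start from the class $\forall\exists\forall$~\cite{KMW62,GK72}, from Sur\'anyi's variant of it, and from Goldfarb's class $\forall\forall\exists$ with equality~\cite{Gol84}. That classification does not transfer directly. Here one query occurs both positively and negatively, on instances with different active domains, and the policy introduces equalities of its own. Fragments given by quantifier words along branches have been studied for their expressive power, see Rosen~\cite{Ros05}.

The model construction in Section~\ref{sec:sat} adapts known methods. It combines the random models of Gurevich and Shelah~\cite{GS83} with the treatment of uniquely realised types, or kings, in two-variable logic~\cite{GKV97}. It is known that such elements are the obstacle to adding equality to the G\"odel class $\forall\forall\exists^*$~\cite{Gol84,GGS84}. Fiuk~\cite{Fiu26} recently used random models to obtain doubly exponential models for the guarded and triguarded fragments. We need a singly exponential bound in the presence of equality, constants and unbounded arity, so we give a full proof.

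\section{Definitions}\label{sec:def}

\subsection{Instances and first-order queries}

Let $\dom$ be a countably infinite set of values. A schema is a finite set of relation names with arities, where arity $0$ is allowed. An \emph{instance} $I$ is a finite set of facts $R(\bar a)$ with values from $\dom$, and $\adom(I)$ is the set of values occurring in it.

Formulas are in negation normal form. They are built with $\wedge,\vee,\exists,\forall$ from true, false, relational atoms, equalities, and negations of atoms and equalities. Each quantifier binds its own variable. We write $\neg\varphi$ for the normal form of the negation of $\varphi$, and $\varphi\to\psi$ for $\neg\varphi\vee\psi$. A formula without $\forall$ is \emph{existential}.

A \emph{query} is a formula $\Q(\bar x)$ without constants. Its result $\Q(I)$ consists of the tuples $\bar a$ over $\adom(I)$ for which $\Q(\bar a)$ holds in $I$, with quantifiers ranging over $\adom(I)$. A query without free variables is \emph{Boolean}. When we speak of \emph{models} of a sentence, we mean ordinary structures with a nonempty domain.

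\subsection{Quantifier patterns}

A \emph{pattern} of a formula is the word over $\{\exists,\forall\}$ read along a path from the root of its syntax tree to a leaf. A \emph{pattern set} $\Gamma$ is a nonempty set of such words that is closed under subwords, that is, under deleting letters. The class $\FO[\Gamma]$ consists of the queries whose patterns all lie in $\Gamma$, and $\FO^-[\Gamma]$ is its equality-free part. The \emph{dual} $\overline\Gamma$ arises by exchanging $\exists$ and $\forall$. Hence $\Q\in\FO[\Gamma]$ if and only if $\neg\Q\in\FO[\overline\Gamma]$.

We write $\langle w_1,\dots,w_k\rangle$ for the least pattern set containing $w_1,\dots,w_k$, and put
\begin{align*}
\Gamma_0&=\exists^*\cup\forall^*, &
\Gamma_1&=\langle\exists\forall,\forall\exists\rangle,\\
\Geq&=\langle\exists\forall\forall,\forall\exists\exists\rangle, &
\Glin&=\langle\exists\exists\forall\forall,\forall\forall\exists\exists\rangle,\\
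\Gs&=\langle\exists\exists\forall,\forall\exists\exists\rangle, &
\Gc&=\langle\forall\forall\exists,\exists\forall\forall\rangle.
\end{align*}
The sets $\Gs$ and $\Gc$ are dual to each other, and the other four are self-dual. All except $\Gamma_0$ are contained in $\Glin$.

\subsection{Networks and policies}

A \emph{policy} $\pol$ consists of a nonempty finite set $\nw$ of nodes and a finite list of \emph{rules} $(A,\kappa)$. Here $\kappa\in\nw$, and $A$ is a relational atom with variables and constants from $\dom$. Node $\kappa$ is \emph{responsible} for every fact that arises from the atom of one of its rules by substituting values for variables. The \emph{local instance} $I_\kappa$ consists of the facts of $I$ for which $\kappa$ is responsible.

We denote the class of these policies by $\Prule$. It is the class $\mathcal P_{\mathrm{rule}}$ of~\cite{GKNS} with universe $\dom$. The subclass $\Plin$ of \emph{linear} policies forbids repeating a variable within a rule.

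\begin{example}\label{ex}
Let $\kappa$ have rules with the atoms $\Dom(x)$ and $\rel{Diag}(x,x)$. If the equality-free query
\[
\forall x\forall y\,\big(\Dom(x)\wedge\Dom(y)\to\rel{Diag}(x,y)\big)
\]
holds in $I_\kappa$, then $\Dom$ has at most one element. Its truth in $I$ implies no such bound. \hfill$\Box$
\end{example}

\subsection{Parallel-correctness and its algorithmic problems}

\begin{definition}[\cite{AGKNS15,GKNS}]
A query $\Q$ is \emph{parallel-sound} under $\pol$ if $\bigcup_{\kappa\in\nw}\Q(I_\kappa)\subseteq\Q(I)$ for all instances $I$. It is \emph{parallel-complete} if the reverse inclusion holds for all $I$, and \emph{parallel-correct} if it has both properties.
\end{definition}

We often omit the word ``parallel''. A \emph{counter-example} to one of the properties is a pair $(I,\bar a)$ such that $\bar a$ violates a required inclusion on $I$. Permutations of $\dom$ that fix the constants of $\pol$ preserve counter-examples, so the other values can always be given short names. To treat global and local instances alike, we let $\nw^*=\nw\cup\{*\}$, where the auxiliary node $*$ is responsible for all facts. Thus $I_*=I$.

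Fix a pattern set $\Gamma$, one of the classes $\FO[\Gamma]$ and $\FO^-[\Gamma]$, and one of the classes $\Prule$ and $\Plin$. The \emph{three problems} ask whether a given query $\Q$ is sound, complete or correct under a given policy $\pol$ from these classes. The schema consists of the relation names in $\Q$ and $\pol$. Neither their number nor their arity is bounded.

\section{Parallel-correctness: queries without alternation}\label{sec:free}

The following observation allows us to prove the lower bounds of this section and Section~\ref{sec:main} for soundness only.

\begin{lemma}\label{lem:dual}
Let $\Q$ be Boolean, let $\pol$ have a single node, and let $\pol^+$ extend $\pol$ by a node that is responsible for all facts. The following are equivalent: $\Q$ is sound under $\pol$; $\neg\Q$ is complete under $\pol$; $\Q$ is correct under $\pol^+$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the node of $\pol$. Each statement says that $I_\kappa\models\Q$ implies $I\models\Q$ for all $I$.
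\end{proof}

Let $\Global$ be a nullary relation name. By $\pol_0$ we denote the linear policy whose only node is responsible for all facts except $\Global()$. For queries $\Q_1(\bar x),\Q_2(\bar x)$ that do not mention $\Global$, we have, as in~\cite{GKNS},
\begin{equation}\label{eq:cont}
(\neg\Global\wedge\Q_1)\vee(\Global\wedge\Q_2)\text{ is sound under }\pol_0
\iff \Q_1\subseteq\Q_2 .
\end{equation}
Indeed, if $\Global()$ is absent, the node sees the whole instance. If it is present, the local result is that of $\Q_1$ and the global result is that of $\Q_2$.

\begin{theorem}\label{thm:free}
Let $\Gamma\subseteq\Gamma_0$. For $\FO[\Gamma]$ and $\FO^-[\Gamma]$, and for $\Prule$ and $\Plin$, the three problems are coNP-complete if $\Gamma$ is finite, and coNEXPTIME-complete otherwise.
\end{theorem}
\begin{proof}
The query $\Q$ is a Boolean combination of existential formulas $\varphi_j(\bar x)$. Let $(I,\bar a)$ be a counter-example. Let $W$ consist of $\bar a$ and of witnesses for the quantifiers of $\varphi_j$, for all $j$ and $\kappa\in\nw^*$ with $I_\kappa\models\varphi_j(\bar a)$. For each $\kappa\in\nw^*$ and $b\in W\cap\adom(I_\kappa)$, select a fact of $I_\kappa$ that contains $b$. Let $W'$ extend $W$ by the values of the selected facts. Let $J$ consist of the selected facts and of those facts of $I$ that arise from an atom of $\Q(\bar a)$ by substituting values from $W'$.

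For every $\kappa\in\nw^*$,
\[
W\cap\adom(I_\kappa)\subseteq\adom(J_\kappa)\subseteq W'\cap\adom(I_\kappa),
\]
and $J_\kappa$ agrees with $I_\kappa$ on all atoms of $\Q(\bar a)$ under assignments into $W'$. So each $\varphi_j(\bar a)$ has the same truth value in both, and $\bar a$ lies in both active domains or in neither. Hence $(J,\bar a)$ is a counter-example with polynomially many values. It can be guessed and checked in exponential time. If $\Gamma$ is finite, the quantifier depth of $\Q$ is bounded. Then $J$ has polynomially many facts and the check takes polynomial time.

For a propositional formula $\varphi$ over nullary relations, $\neg\Global\wedge\varphi$ is sound under $\pol_0$ if and only if $\varphi$ is unsatisfiable. This gives coNP-hardness. An infinite $\Gamma$ includes $\exists^*$ or $\forall^*$. Containment $\Q_1\subseteq\Q_2$ of Boolean conjunctive queries with negation is coNEXPTIME-hard~\cite[Section~5]{GKNS}. We apply~\eqref{eq:cont} to $\Q_1,\Q_2$ in the first case, and to $\neg\Q_2,\neg\Q_1$ in the second. Lemma~\ref{lem:dual} transfers both bounds to the other two problems.
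\end{proof}

\section{Small models for two universal quantifiers}\label{sec:sat}

In this section, sentences may contain equality and constants, and models may be infinite. A sentence is \emph{narrow} if each relational atom contains at most four distinct variables. Arities are not restricted. Throughout, $n\ge2$ bounds both the length of the sentence and the number of constants in the signature. A model is \emph{small} if it has $2^{n^{O(1)}}$ elements, where the implied constant is absolute.

An element is \emph{named} if it interprets a constant. The \emph{type} of a tuple $(a_1,\dots,a_k)$ is the set of relational atoms and equalities over $x_1,\dots,x_k$ and the constants that the tuple satisfies. A \emph{king} is an element whose type no other element has. In particular, named elements are kings. Two distinct elements are \emph{twins} if exchanging them is an automorphism.

\begin{lemma}\label{lem:random}
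Let $\fA$ be a model of a narrow sentence
\[
\Psi=\forall x\exists\bar z\,\theta_1(x,\bar z)\ \wedge\ \forall x\forall y\exists\bar z\,\theta_2(x,y,\bar z)
\]
with quantifier-free $\theta_1,\theta_2$. Suppose that (a) no variable of $\bar z$ occurs in $\theta_2$, or (b) every king of $\fA$ is named. Then $\Psi$ has a small model.
\end{lemma}
\begin{proof}
Call a fact \emph{relevant} if it arises from an atom of $\Psi$ by assigning elements to the variables. We delete all other facts from $\fA$, which leaves $\Psi$ true. Relevance depends only on the equalities among the entries of a fact and the constants. So elements of equal type keep equal types, and (b) is preserved. By narrowness, a set of $k\ge1$ elements carries at most $nk^4$ relevant facts. Hence the number of types of tuples of length at most $n+1$ is bounded by some $T=2^{n^{O(1)}}$.

Let $C$ be the set of named elements and $K$ the set of kings, so that $|K|\le T$. For each element $a$, fix a tuple $w(a)$ with $\fA\models\theta_1(a,w(a))$. Group the elements by the type of $(a,w(a))$, and let $r(a)$ be a fixed representative of the group of $a$. The tuples $(a,w(a))$ and $(r(a),w(r(a)))$ contain the same kings in the same positions, because a king is determined by its type. Let $S$ be the set of non-kings that occur in the tuples $(r(a),w(r(a)))$. Then $|S|\le(n+1)T$, and the type of every non-king is realised in $S$.

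\smallskip\noindent\emph{Construction.}
Let $N=nL+2$, with $L$ chosen below. We define a random structure $\fB$ on
\[
B=K\cup(S\times\{1,\dots,N\}),
\]
with constants interpreted as in $\fA$. We call $(s,j)$ a \emph{copy} of $s$, and put $o(s,j)=s$ and $o(k)=k$ for $k\in K$. The facts are determined as follows, with all random choices independent.
\begin{itemize}
\item[(F1)] A fact in which at most one copy occurs, possibly repeatedly, holds if and only if its image under $o$ holds in $\fA$.
\item[(F2)] For every set $\{b,b'\}$ of two copies, consider the pairs $(a,a')$ of distinct elements of $\fA$ in which $a$ has the type of $o(b)$ and $a'$ has the type of $o(b')$. Such pairs exist since $o(b)$ and $o(b')$ are not kings. Choose one of their types uniformly. It determines the facts over $\{b,b'\}\cup C$ that contain both $b$ and $b'$.
\item[(F3)] Each remaining fact holds with probability $1/2$.
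\end{itemize}
Every $b\in B$ has the type of $o(b)$, and every pair in $\fB$ has the type of some pair in $\fA$. In case (a), the second conjunct of $\Psi$ therefore holds in $\fB$.

\smallskip\noindent\emph{Witnesses.}
A \emph{task} is a pair $(i,\bar b)$ with $i\in\{1,2\}$ and $\bar b\in B^i$, where $i=2$ is considered only in case (b). The task \emph{fails} if $\fB\not\models\exists\bar z\,\theta_i(\bar b,\bar z)$. Fix a task. If $\bar b$ consists of two distinct copies, condition on their choice in (F2). Now select $\bar a,\bar c$ with $\fA\models\theta_i(\bar a,\bar c)$ as follows.
\begin{itemize}
\item If $i=1$ and $\bar b=b$, let $\bar a=r(o(b))$ and $\bar c=w(r(o(b)))$.
\item If $i=2$, let $\bar a$ have the type of $\bar b$, and let $\bar c$ be any witness tuple.
\end{itemize}
Let $K_0$ consist of $C$ and the kings in $\bar a\bar c$. The map $f$ that sends $\bar a$ to $\bar b$ and fixes $K_0$ is an isomorphism between the induced substructures on $\bar a\cup K_0$ and $\bar b\cup K_0$. For $i=1$, this follows from the choice of representatives and (F1). For $i=2$, it holds because $K_0=C$.

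Let $d_1,\dots,d_t$, with $t\le n$, be the distinct entries of $\bar c$ outside $\bar a\cup K_0$. They are not kings. If $t=0$, the task does not fail. Otherwise choose $s_1,\dots,s_t\in S$: for $i=1$ let $s_j=d_j$, and for $i=2$ let $s_j$ have the type of $d_j$. As $N=nL+2$, we can pick $L$ tuples $(e_1,\dots,e_t)$ in which $e_j$ is a copy of $s_j$, such that all $Lt$ entries are distinct and lie outside $\bar b$.

For one such tuple, extend $f$ by $d_j\mapsto e_j$. The extension is injective and respects the constants, so it preserves the truth values of equalities. Call the tuple \emph{good} if $f$ also preserves the truth values of the at most $n$ relational atoms of $\theta_i(\bar a,\bar c)$. Atoms without any $d_j$ are preserved. For the others, there are three cases.
\begin{itemize}
\item The image falls under (F1). Then the atom is over $\{d_j\}\cup K_0$ for some $j$, and it is preserved by the choice of $s_j$.
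\item The image falls under (F2), for copies $f(a),f(a')$. The type of $(a,a')$ is one of the at most $T$ options, and this option preserves all such atoms for that pair.
\item The image falls under (F3). It gets the right truth value with probability $1/2$. Since $f$ is injective, these requirements do not conflict.
\end{itemize}
So the tuple is good with probability at least $p=(2T)^{-n}$. Every random choice involved concerns at least one $e_j$, and otherwise only elements of the same tuple, of $\bar b$ and of $K_0$. The $L$ events are thus independent, and the task fails with probability at most $(1-p)^L$.

There are at most $2|B|^2$ tasks, and $|B|\le(n+2)T(nL+2)$. Hence $2|B|^2e^{-pL}<1$ for some $L=2^{n^{O(1)}}$. For this $L$, some outcome $\fB$ is a model of $\Psi$.
\end{proof}

We now drop the normal form.

\begin{proposition}\label{prop:sat}
Let $\Phi$ be a narrow sentence whose patterns are subwords of words in $\exists^*\forall\forall\exists^*$.
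\begin{enumerate}
\item If no pattern has the subword $\forall\forall\exists$ and $\Phi$ is satisfiable, then $\Phi$ has a small model.
\item If $\Phi$ has a model in which every unnamed element has more than $n$ twins, then $\Phi$ has a small model.
\item If no pattern has the subword $\forall\forall$, then finite satisfiability of $\Phi$ can be decided in exponential time.
\end{enumerate}
\end{proposition}
\begin{proof}
First replace each existential variable outside the scope of all universal quantifiers by a fresh constant. This adds at most $n$ constants. Every universally quantified subformula is now either \emph{outer}, and then a sentence, or \emph{inner}, that is, in the scope of an outer one. No existential quantifier lies between the two. So an inner subformula has the form $\forall y\,\psi(x,y)$, where $x$ is the outer variable and $\psi$ is existential.

Replace each inner subformula by a fresh atom $R_\psi(x)$, and add the conjunct $\forall x\forall y\,(R_\psi(x)\to\psi)$. Then replace each of the original outer subformulas, which now has the form $\forall x\,\chi(x)$ with existential $\chi$, by a fresh atom $R_\chi()$, and add $\forall x\,(R_\chi()\to\chi)$. Collecting conjuncts and moving existential quantifiers outwards gives a narrow sentence $\Psi$ of polynomial length, of the form in Lemma~\ref{lem:random}. Only inner subformulas contribute to $\theta_2$. The sentence $\Psi$ implies $\Phi$. Conversely, a model of $\Phi$ expands to a model of $\Psi$ by choosing witnesses for the new constants and interpreting each new relation by the subformula it replaces.

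\smallskip\noindent\textbf{1.} The formulas $\psi$ are quantifier-free, so Lemma~\ref{lem:random}(a) applies.

\smallskip\noindent\textbf{2.} An element that is unnamed in the expansion has an original twin that is still unnamed. Exchanging the two remains an automorphism, since the new relations are definable from the old relations and the constants. So every king is named, and Lemma~\ref{lem:random}(b) applies.

\smallskip\noindent\textbf{3.} Here $\Psi=\forall x\exists\bar z\,\theta_1$, and by (1) it suffices to decide satisfiability. We use type elimination. A \emph{template} is a structure with a root $a$ and a tuple $\bar c$ satisfying $\theta_1(a,\bar c)$, in which all other elements are named and all facts are relevant. Templates have polynomial size, so they can be listed in exponential time. Repeatedly delete any template containing an element whose type is not the root type of a remaining template.

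If $\Psi$ has a model, take one with only relevant facts. The templates induced by its elements and their witnesses are never deleted. Conversely, suppose some template survives, and start from it. In each round, attach to every element $b$ a fresh surviving template whose root has the type of $b$, identifying the root with $b$ and identifying equally named elements. This changes no fact on old elements, and each new element again has a surviving root type. The union of all rounds satisfies $\Psi$.
\end{proof}

\section{Parallel-correctness: queries with alternation}\label{sec:main}

Together with Theorem~\ref{thm:free}, the next theorem covers all pattern sets.

\begin{theorem}\label{thm:main}
Let $\Gamma\not\subseteq\Gamma_0$ be a pattern set.
\begin{enumerate}
\item For $\FO[\Gamma]$ and either of $\Prule$ and $\Plin$, each of the three problems is decidable if and only if $\Gamma\subseteq\Geq$.
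\item For $\FO^-[\Gamma]$ and $\Prule$, soundness and correctness are each decidable if and only if $\Gamma\subseteq\Geq$ or $\Gamma\subseteq\Gs$. Completeness is decidable if and only if $\Gamma\subseteq\Geq$ or $\Gamma\subseteq\Gc$.
\item For $\FO^-[\Gamma]$ and $\Plin$, each of the three problems is decidable if and only if $\Gamma\subseteq\Glin$.
\end{enumerate}
Each decidable case is EXPTIME-complete if $\Gamma\subseteq\Gamma_1$, and coNEXPTIME-complete otherwise.
\end{theorem}

The upper bounds are Propositions~\ref{prop:eq} and~\ref{prop:noeq}. The lower bounds are Propositions~\ref{prop:undec} and~\ref{prop:hard}. They need only Boolean queries and constant-free policies with at most two nodes.

\subsection{Upper bounds}

Let $\Q(\bar x)\in\FO[\Glin]$ and $\pol\in\Prule$. We describe counter-examples by narrow sentences. These use the constants of $\pol$, fresh constants $\bar c$ for $\bar x$, and for each $\kappa\in\nw^*$ a unary relation $A_\kappa$ that stands for $\adom(I_\kappa)$. The obvious definition of $A_\kappa$ would need too many universal quantifiers. We avoid it by changing how an instance is read off a structure.

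Let $\rho_{\kappa,R}(\bar z)$ be the Boolean combination of equalities stating that $\kappa$ is responsible for $R(\bar z)$. For an atom $R(\bar u)$ of $\Q(\bar c)$, let $\bar u[\bar z]$ arise from $\bar u$ by replacing each variable by $z_i$, where $i$ is its first position in $\bar u$. Thus $\bar z=\bar u[\bar z]$ says that $R(\bar z)$ is a substitution instance of the atom. Define
\[
\fact_R(\bar z)=\bigwedge_{\kappa\in\nw^*}\Big(\rho_{\kappa,R}(\bar z)\to\bigwedge_i A_\kappa(z_i)\Big)
\wedge\bigwedge_{R(\bar u)\text{ in }\Q(\bar c)}\Big(\bar z=\bar u[\bar z]\to R(\bar u[\bar z])\Big).
\]
Let $\Delta$ state that the constants of $\pol$ are pairwise distinct and that, for each $\kappa\in\nw^*$,
\[
\forall x\,\Big(A_\kappa(x)\to\bigvee_R\exists\bar z\,\big(\fact_R(\bar z)\wedge\rho_{\kappa,R}(\bar z)\wedge\bigvee_i z_i=x\big)\Big).
\]
The sentence $\Q^\kappa$ arises from $\Q(\bar c)$ by replacing each relational atom $R(\bar u)$ by $\fact_R(\bar u)\wedge\rho_{\kappa,R}(\bar u)$, relativising all quantifiers to $A_\kappa$, and adding the conjunct $\bigwedge_jA_\kappa(c_j)$. Finally, let
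\[
\Phi_{\mathrm s}=\Delta\wedge\neg\Q^*\wedge\bigvee_{\kappa\in\nw}\Q^\kappa,
\qquad
\Phi_{\mathrm c}=\Delta\wedge\Q^*\wedge\bigwedge_{\kappa\in\nw}\neg\Q^\kappa .
\]
Both sentences have polynomial length. They are narrow because $\Q$ has quantifier depth at most four. If $\Q\in\FO[\Gamma]$, their patterns lie in $\Gamma\cup\overline\Gamma\cup\forall\exists^*$.

\begin{lemma}\label{lem:trans}
The following hold for $\Phi_{\mathrm s}$ and soundness, and for $\Phi_{\mathrm c}$ and completeness.
\begin{enumerate}
\item A finite model with $m$ elements yields a counter-example with at most $m$ values.
\item A counter-example $(I,\bar a)$ yields a model on any nonempty set of values that contains $\adom(I)$ and the constants of $\pol$. This model has the relations of $I$, with $\bar c=\bar a$ and $A_\kappa=\adom(I_\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{1.} Rename the elements so that they are values and the constants of $\pol$ denote themselves. Let $I$ consist of all $R(\bar b)$ for which $\fact_R(\bar b)$ holds, and let $\bar a$ interpret $\bar c$. The first part of $\fact_R$ gives $\adom(I_\kappa)\subseteq A_\kappa$, and $\Delta$ gives the converse. So $\Q^\kappa$ holds if and only if $\bar a\in\Q(I_\kappa)$.

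\smallskip\noindent\textbf{2.} Every $R(\bar b)\in I$ satisfies $\fact_R(\bar b)$, so $\Delta$ holds. If $R(\bar b)$ is a substitution instance of an atom of $\Q(\bar a)$, then conversely $\fact_R(\bar b)$ implies $R(\bar b)\in I$. Again, $\Q^\kappa$ holds if and only if $\bar a\in\Q(I_\kappa)$.
\end{proof}

Call a counter-example \emph{small} if its number of values is at most exponential in a fixed polynomial of the input length. Such a counter-example has exponentially many facts, and it can be guessed and checked in exponential time.

\begin{proposition}\label{prop:eq}
Under $\Prule$, the three problems are in coNEXPTIME for $\FO[\Geq]$ and in EXPTIME for $\FO[\Gamma_1]$.
\end{proposition}
\begin{proof}
Both pattern sets are self-dual. For $\Geq$, no pattern of $\Phi_{\mathrm s}$ or $\Phi_{\mathrm c}$ has the subword $\forall\forall\exists$. For $\Gamma_1$, none has the subword $\forall\forall$. Apply Lemma~\ref{lem:trans} with parts 1 and 3 of Proposition~\ref{prop:sat}.
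\end{proof}

In the remaining cases, the sentences contain both equality and the pattern $\forall\forall\exists$. Satisfiability of such sentences is undecidable in general. We will instead produce counter-examples with many twins.

Let $D$ be a finite set of values that contains the constants of $\pol$. A \emph{$D$-projection} is a surjection $h:\dom\to\dom$ with finite fibres such that $h^{-1}(d)=\{d\}$ for all $d\in D$. The corresponding \emph{blow-up} of an instance $I$ is
\[
I^h=\{R(\bar b)\mid R(h(\bar b))\in I\}.
\]

\begin{lemma}\label{lem:blow}
Let $I$ be an instance, $\bar a$ a tuple and $\kappa\in\nw^*$. Let $h$ range over $D$-projections, where $D$ contains $\bar a$ and the constants of $\pol$.
\begin{enumerate}
\item If $\Q$ is equality-free, then $\bar a\in\Q(I^h)$ if and only if $\bar a\in\Q(I)$.
\item $(I^h)_\kappa=((I_\kappa)^h)_\kappa$. If $\pol$ is linear, then $(I^h)_\kappa=(I_\kappa)^h$.
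\item $\adom((I^h)_\kappa)=h^{-1}(\adom(I_\kappa))$.
\item Suppose that no pattern of $\Q$ has the subword $\forall\forall$ and that $\bar a\in\Q(I_\kappa)$. Then there is a set $W$ of at most $|\Q|$ values such that $\bar a\in\Q((I^h)_\kappa)$ whenever $W\subseteq D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1 is the usual invariance of equality-free logic. It follows by induction on formulas, since $h$ maps $\adom(I^h)$ onto $\adom(I)$ and preserves the truth values of relational atoms.

A map that fixes the constants of $\pol$ sends a fact matching a rule to a fact matching the same rule. Hence $h$ maps $(I^h)_\kappa$ into $I_\kappa$. Together with $I_\kappa\subseteq I$, this gives the first equation of (2). Whether a fact matches a linear rule depends only on its relation name and the positions of the constants, which $h$ does not change. This gives the second equation.

Call $s:\dom\to\dom$ a \emph{section} if $h\circ s$ is the identity. Sections are injective and fix $D$. Applying the observation above to $s$ and to $h$, we see that a fact $\boldsymbol f$ is in $I_\kappa$ if and only if $s(\boldsymbol f)$ is in $(I^h)_\kappa$. Every value $b$ equals $s(h(b))$ for some section $s$. Statement 3 follows. It also follows that every section embeds $I_\kappa$ into $(I^h)_\kappa$ as an induced substructure, and that the images of these embeddings cover $\adom((I^h)_\kappa)$.

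For (4), descend through the true formula $\Q(\bar a)$ in $I_\kappa$. Follow both sides of each conjunction and one true side of each disjunction, and choose a witness at each existential quantifier. Stop at literals and universal quantifiers. Let $W$ be the set of chosen witnesses, and assume $W\subseteq D$. It suffices to show that the formulas at which we stopped remain true in $(I^h)_\kappa$. For literals this is clear, as sections fix $D$. The others have the form $\forall y\,\psi(y,\bar d)$, with $\psi$ existential and $\bar d$ in $D$. Given $b\in\adom((I^h)_\kappa)$, the formula $\psi(h(b),\bar d)$ holds in $I_\kappa$. Take a section with $s(h(b))=b$. Embeddings preserve existential formulas, so $\psi(b,\bar d)$ holds in $(I^h)_\kappa$.
\end{proof}

Let $D$ contain $\bar a$ and the constants of $\pol$. A counter-example $(I,\bar a)$ to soundness or completeness is \emph{$D$-stable} if $(I^h,\bar a)$ is a counter-example to the same property for every $D$-projection $h$.

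\begin{lemma}\label{lem:stable}
Let $\Q\in\FO[\Glin]$. If there is a $D$-stable counter-example with $|D|$ bounded by a fixed polynomial in the input length, then there is a small counter-example to the same property.
\end{lemma}
\begin{proof}
Let $(I,\bar a)$ be $D$-stable. We may assume $\adom(I)\ne\emptyset$. Add a constant for every element of $D$, and let $n$ bound the number of constants and the lengths of $\Phi_{\mathrm s}$ and $\Phi_{\mathrm c}$. Choose a $D$-projection $h$ whose fibres outside $D$ have $n+2$ elements. Lemma~\ref{lem:trans}.2 turns $(I^h,\bar a)$ into a model on $\adom(I^h)\cup D$. Any two elements of a fibre are twins, because exchanging them preserves $I^h$ and, by Lemma~\ref{lem:blow}.3, every $A_\kappa$. Now apply Proposition~\ref{prop:sat}.2 and Lemma~\ref{lem:trans}.1.
\end{proof}

\begin{proposition}\label{prop:noeq}
The following problems are in coNEXPTIME:
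\begin{enumerate}
\item all three problems for $\FO^-[\Glin]$ and $\Plin$;
\item soundness for $\FO^-[\Gs]$ and $\Prule$;
\item completeness for $\FO^-[\Gc]$ and $\Prule$;
\item correctness for $\FO^-[\Gs]$ and $\Prule$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:stable}. Given a counter-example $(I,\bar a)$, let $D_0$ consist of $\bar a$ and the constants of $\pol$. By Lemma~\ref{lem:blow}.1, blow-ups do not affect whether $\bar a$ is a global answer. It remains to consider the local answers.

\smallskip\noindent\textbf{1.} By parts 1 and 2 of Lemma~\ref{lem:blow}, the counter-example is $D_0$-stable.

\smallskip\noindent\textbf{2.} Let $\bar a\in\Q(I_\kappa)$. No word of $\Gs$ has the subword $\forall\forall$. So the counter-example is $(D_0\cup W)$-stable for the set $W$ of Lemma~\ref{lem:blow}.4.

\smallskip\noindent\textbf{3.} Here $\neg\Q\in\FO^-[\Gs]$. For each $\kappa\in\nw$ whose local active domain contains all of $\bar a$, apply Lemma~\ref{lem:blow}.4 to $\neg\Q$ and add the resulting set to $D_0$. At every other node, some entry of $\bar a$ stays outside the local active domain by Lemma~\ref{lem:blow}.3. The counter-example is stable for the enlarged set, which has polynomial size.

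\smallskip\noindent\textbf{4.} If $\Q$ is not sound, (2) provides a small counter-example. So let $\Q$ be sound, and let $(I,\bar a)$ be a counter-example to completeness. For a $D_0$-projection $h$ and $\kappa\in\nw$, we use Lemma~\ref{lem:blow}.2 and then soundness \emph{on the instance $(I_\kappa)^h$}:
\[
\Q\big((I^h)_\kappa\big)=\Q\big(((I_\kappa)^h)_\kappa\big)\subseteq\Q\big((I_\kappa)^h\big).
\]
Since $\bar a\notin\Q(I_\kappa)$, Lemma~\ref{lem:blow}.1 shows that the right-hand side does not contain $\bar a$. Hence $(I,\bar a)$ is $D_0$-stable. In both cases, there is a small counter-example to correctness.
\end{proof}

\subsection{Lower bounds}

We rely on two classical results.

\begin{theorem}\label{thm:classic}
Finite satisfiability is undecidable for each of the following classes of sentences without constants or function symbols, where $\theta$ is quantifier-free:
\begin{enumerate}
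\item $\forall x\exists y\forall z\,\theta$ without equality, over unary and binary relations (\cite{KMW62,GK72}; see \cite[Section~3.1]{BGG});
\item $\forall x\forall y\exists z\,\theta$ with equality (\cite{Gol84}; see \cite[Section~4.3]{BGG}).
\end{enumerate}
\end{theorem}

A sentence of the first kind has a finite model if and only if the following sentence in Sur\'anyi's form has one, where $\rel{Wit}$ is fresh:
\begin{equation}\label{eq:sur}
\forall x\exists y\,\rel{Wit}(x,y)\ \wedge\ \forall x\forall y\forall z\,\big(\rel{Wit}(x,y)\to\theta\big).
\end{equation}

Let $\Dom$, $\Global$, $\rel{Eq}$ and $\rel{Diag}$ be fresh relation names, and let $\varphi^{\Dom}$ denote $\varphi$ with all quantifiers relativised to $\Dom$. For sentences $\alpha,\beta$, put
\[
\Q_{\alpha,\beta}=\big(\exists x\,\Dom(x)\big)\wedge\big((\neg\Global\wedge\alpha^{\Dom})\vee(\Global\wedge\neg\beta^{\Dom})\big).
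\]
To remove equality, we use the effect seen in Example~\ref{ex}. Let $\hat\varphi$ arise from $\varphi$ by writing $\rel{Eq}(x,y)$ for each equality $x=y$, and let
\[
\eta=\forall x\forall y\,\big(\rel{Eq}(x,x)\wedge(\rel{Eq}(x,y)\to\rel{Diag}(x,y))\big).
\]
The policy $\pol_1$ is like $\pol_0$, except that its only rule for $\rel{Diag}$ has the atom $\rel{Diag}(x,x)$.

\begin{lemma}\label{lem:gadget}
The following are equivalent:
\begin{enumerate}
\item $\alpha\wedge\beta$ has a finite model;
\item $\Q_{\alpha,\beta}$ is not sound under $\pol_0$;
\item the equality-free query $\Q_{\eta\wedge\hat\alpha,\hat\beta}$ is not sound under $\pol_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a finite model, take its facts, let $\Dom$ be its domain, and add $\Global()$. For (3), also let $\rel{Eq}$ and $\rel{Diag}$ be the identity on the domain. The query is then true locally and false globally.

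Conversely, let $I$ witness (2) or (3). Suppose $\Global()\notin I$. Then the local instance differs from $I$ at most by missing $\rel{Diag}$-facts. This relation occurs only positively and all quantifiers are relativised, so local truth would imply global truth. Hence $\Global()\in I$. Local truth makes $\Dom$ nonempty. In case (2), the structure induced on $\Dom$ satisfies $\alpha$ by local truth and $\beta$ by global falsity. In case (3), it satisfies $\hat\alpha$ and $\hat\beta$ for the same reasons. Moreover, $\eta^{\Dom}$ holds locally, which forces $\rel{Eq}$ to be the identity on $\Dom$. So the structure satisfies $\alpha\wedge\beta$.
\end{proof}

Let $\Gamma\not\subseteq\Gamma_0$. Then $\Gamma$ contains $\forall\exists$ or $\exists\forall$, and in particular $\exists$. We say that $\Gamma$ \emph{covers} a conjunction of sentences if every conjunct is in $\FO[\Gamma]$ or in $\FO[\overline\Gamma]$. Collecting the former conjuncts in $\alpha$ and the rest in $\beta$ gives $\Q_{\alpha,\beta}\in\FO[\Gamma]$. If also $\forall\forall\in\Gamma$, then $\Q_{\eta\wedge\hat\alpha,\hat\beta}\in\FO^-[\Gamma]$.

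\begin{proposition}\label{prop:undec}
In Theorem~\ref{thm:main}, each problem is undecidable whenever the stated condition on $\Gamma$ fails.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:gadget}, soundness is undecidable in the following situations.
\begin{itemize}
\item[(U1)] $\Gamma$ contains $\forall\exists\forall$ or $\exists\forall\exists$. Then it covers the sentences of Theorem~\ref{thm:classic}.1. The reduction uses $\pol_0$ and no equality.
\item[(U2)] $\Gamma$ contains $\forall\forall\forall$ or $\exists\exists\exists$. Then it covers the sentences~\eqref{eq:sur}. Again, the reduction uses $\pol_0$ and no equality.
\item[(U3)] $\Gamma$ contains $\forall\forall\exists$ or $\exists\exists\forall$. Then it covers the sentences of Theorem~\ref{thm:classic}.2. The reduction uses $\pol_0$ and equality.
\item[(U4)] $\Gamma$ is as in (U3) and contains $\forall\forall$. Then the reduction can use $\pol_1$ and no equality.
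\end{itemize}
If neither (U1) nor (U2) applies, every word of $\Gamma$ has at most two blocks of equal letters, each of length at most two. That is, $\Gamma\subseteq\Glin$. The words of $\Glin$ that avoid the subwords $\forall\forall\exists$ and $\exists\exists\forall$ form $\Geq$. Those that avoid $\forall\forall$ form $\Gs$. This proves all claims about soundness.

The queries are Boolean and the policies have one node. So Lemma~\ref{lem:dual} gives the same claims for correctness and the dual claims for completeness.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $\Gamma\not\subseteq\Gamma_0$. For $\FO^-[\Gamma]$ and $\Plin$, the three problems are EXPTIME-hard. If also $\Gamma\not\subseteq\Gamma_1$, they are coNEXPTIME-hard.
\end{proposition}
\begin{proof}
The set $\Gamma$ covers every sentence of $\FO^-[\langle\forall\exists\rangle]$. If $\Gamma\not\subseteq\Gamma_1$, it contains $\forall\forall$ or $\exists\exists$, and so it covers all conjunctions of equality-free $\forall\exists$- and $\forall\forall$-sentences. Finite satisfiability is EXPTIME-hard for the first class and NEXPTIME-hard for the second. These bounds are classical (cf.~\cite{Lew80,Fur84}), and the appendix recalls the encodings. The hypotheses on $\Gamma$ are self-dual, so Lemmas~\ref{lem:gadget} and~\ref{lem:dual} finish the proof.
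\end{proof}

The undecidability proofs can be arranged to produce prenex queries, as we show in the appendix. This gives the classification of prefix classes.

\begin{corollary}\label{cor:prenex}
Let $\pi\in\{\exists,\forall\}^*$. With or without equality, and for either policy class, each of the three problems is decidable for prenex queries with prefix $\pi$ if and only if it is decidable for the pattern set $\langle\pi\rangle$. In particular, for equality-free queries and $\Prule$:
\begin{enumerate}
\item for $\exists\exists\forall$, soundness and correctness are decidable, but completeness is not;
\item for $\forall\forall\exists$, completeness is decidable, but soundness and correctness are not;
\item for $\exists\exists\forall\forall$, all three problems are undecidable, although containment is decidable.
\end{enumerate}
\end{corollary}

\section{Conjunctive queries with one wildcard}\label{sec:wild}

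A Boolean \emph{conjunctive query with negation} is an existentially closed conjunction of relational literals in which every variable occurs in a positive atom. We write it as a list of literals. A query has \emph{one wildcard} if, in addition, one of its literals has the form $\neg R(\bar x,\_)$, meaning $\neg\exists y\,R(\bar x,y)$. Without the wildcard, the three problems are in coNEXPTIME by Theorem~\ref{thm:free}.

\begin{theorem}\label{thm:wild}
Under $\Prule$, parallel-soundness, parallel-completeness and parallel-correctness are undecidable for Boolean conjunctive queries with negation and one wildcard.
\end{theorem}
\begin{proof}
Let $\varphi=\forall x\exists y\forall z\,\theta$ be as in Theorem~\ref{thm:classic}.1. Write $\neg\theta$ as a disjunction of conjunctions $\delta_j$ of literals, none of which contains a complementary pair. Let $q_1,\dots,q_m$ be the following queries, with their variables renamed apart:
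\begin{align*}
q_1&:\ \Dom(x),\ \neg\rel{Wit}(x,\_);\\
q_2&:\ \rel{Wit}(x,y),\ \neg\Dom(y);\\
q_{2+j}&:\ \rel{Wit}(x,y),\ \Dom(z),\ \delta_j(x,y,z).
\end{align*}
Then $\varphi$ has a finite model if and only if some instance $M$ with nonempty $\Dom$ satisfies none of the $q_i$. There is also an instance $J$ that satisfies all of them. It consists of all their positive atoms, with distinct variables regarded as distinct values.

Following~\cite{GKNS}, we give every relation $R$ an extra first column and call the result $R'$. \emph{Slice $a$} of an instance consists of the facts $R(\bar b)$ for which it contains $R'(a,\bar b)$. We write $q_i[\ell]$ for $q_i$ with each $R(\bar x)$ replaced by $R'(\ell,\bar x)$. The two queries below each contain $q_1$ once, and so they have one wildcard.

\smallskip\noindent\emph{Completeness and correctness.} With fresh relations $T_1,\dots,T_m$, let $\Q$ consist of $\Dom'(v,w)$ and, for $i=1,\dots,m$,
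\[
T_i(v,v),\quad T_i(v,\ell_i),\quad q_i[\ell_i].
\]
There are nodes $\kappa_1,\dots,\kappa_m$. Node $\kappa_i$ is responsible for the facts matching $T_i(x,x)$ and for all facts over relations other than $T_i$. Every node sees all negated relations in full, so $\Q$ is sound. We claim that it is complete if and only if $\varphi$ has no finite model.

\emph{(If)} Let a valuation $V$ satisfy $\Q$ globally. Slice $V(v)$ has nonempty $\Dom$, so it satisfies some $q_i$. Map $\ell_i$ to $V(v)$, and map the variables of $q_i$ to witnesses in that slice. The modified valuation satisfies $\Q$ at $\kappa_i$.

\emph{(Only if)} Suppose $M$ exists. Put $J$ in slice $0$ and $M$ in slice $1$, and add $T_i(1,1)$ and $T_i(1,0)$ for all $i$. Then $\Q$ holds globally, with $v=1$ and all $\ell_i=0$. At $\kappa_i$, a satisfying valuation would need $v=\ell_i=1$. But $M$ does not satisfy $q_i$.

\smallskip\noindent\emph{Soundness.} Let $\bar\ell=(\ell_1,\dots,\ell_m)$, and let $\bar e_i(u,v)$ be the $m$-tuple with $v$ in position $i$ and $u$ elsewhere. Now let $\Q$ consist of
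\[
\rel{Start}(u,v),\quad \Dom'(v,w),\quad \rel{On}(\bar\ell),\quad \neg\rel{Off}(\bar\ell)
\]
and, for $i=1,\dots,m$,
\[
\rel{On}(\bar e_i(u,v)),\quad \neg\rel{Off}(\bar e_i(u,v)),\quad q_i[\ell_i].
\]
There is one node. It is responsible for all facts over primed relations, for $\rel{Start}(0,1)$ and $\rel{On}(0,\dots,0)$, and for all $\rel{On}(\bar e_i(0,1))$ and $\rel{Off}(\bar e_i(0,1))$. We claim that $\Q$ is sound if and only if $\varphi$ has no finite model.

\emph{(If)} Let $V$ satisfy $\Q$ locally. Then $V(u)=0$ and $V(v)=1$. The global instance therefore contains every $\rel{On}(\bar e_i(0,1))$ and no $\rel{Off}(\bar e_i(0,1))$. If $V(\bar\ell)$ is some $\bar e_i(0,1)$, then $V$ satisfies $\Q$ globally. Otherwise $V(\bar\ell)=(0,\dots,0)$. Slice $1$ satisfies some $q_i$. Mapping $\ell_i$ to $1$ and the variables of $q_i$ to witnesses in that slice gives a globally satisfying valuation.

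\emph{(Only if)} Suppose $M$ exists. Put $J$ in slice $0$ and $M$ in slice $1$. Add $\rel{Start}(0,1)$, the $m+1$ $\rel{On}$-facts listed above, and $\rel{Off}(0,\dots,0)$. The node does not see the last fact, so $\Q$ holds locally with $\bar\ell=(0,\dots,0)$. Globally, this choice is excluded. Every other choice $\bar\ell=\bar e_i(0,1)$ fails because $M$ does not satisfy $q_i$.
\end{proof}

\section{Discussion}\label{sec:disc}

For rule-based policies over an infinite universe and fragments given by quantifier patterns, Theorems~\ref{thm:free} and~\ref{thm:main} answer the frontier question of~\cite{GKNS}. Once quantifiers alternate, no decidable fragment has quantifier depth above four. Without equality, soundness and completeness have incomparable frontiers, and correctness shares the frontier of soundness. Theorem~\ref{thm:wild} shows that, for these policies, the safety condition on negation cannot be relaxed even in one position.

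Several questions lie outside these results. We have not restricted the schema, so a joint classification by prefix and vocabulary remains open. For a single prenex prefix we have determined decidability, but the complexity may be lower than for the corresponding pattern set. Finally, Lemma~\ref{lem:blow} relies on rules testing only equalities. It would be interesting to know whether soundness and completeness still separate when rules may use inequalities or hash functions.

\appendix
\section*{Appendix}
\section{Proofs for Section~\ref{sec:main}: Queries with alternation}

\begin{proof}[Proof of Proposition~\ref{prop:hard} (continued)]
Every language in EXPTIME is accepted by an alternating polynomial-space machine~\cite{CKS81}. We may assume that all computations halt and that each non-halting configuration has two successors. For a given input, polynomially many unary relations let each element encode a configuration. Quantifier-free, equality-free formulas of polynomial size express that a configuration is initial, accepting and halting, existential, or universal, and that $y$ encodes the $i$-th successor of $x$. Put $s_i(x)=\exists y\,\mathit{next}_i(x,y)$, and consider the conjunction of $\exists x\,\mathit{init}(x)$ and
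\[
\forall x\,\Big(\mathit{acc}(x)\vee\big(\mathit{ex}(x)\wedge(s_1(x)\vee s_2(x))\big)\vee\big(\mathit{un}(x)\wedge s_1(x)\wedge s_2(x)\big)\Big).
\]
Its patterns lie in $\langle\forall\exists\rangle$. The configurations of an accepting computation tree form a finite model. Conversely, following witnesses in a model gives an accepting computation tree, since all computations halt.

For the second bound, we use the NEXPTIME-hard problem of tiling the $2^k\times2^k$ torus, given $k$ in unary, a set of tiles and an initial segment of the first row~\cite[Section~6.1]{BGG}. Unary relations give each element two $k$-bit coordinates and a tile. Two $\forall\exists$-sentences require elements at the next horizontal and the next vertical position. A $\forall\forall$-sentence states that every element has exactly one tile, that equal positions carry equal tiles, that neighbouring positions carry matching tiles, and that the initial segment is respected. Coordinates are compared bit by bit, so equality is not needed. The conjunction has a finite model if and only if a tiling exists.
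\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prenex}]
Decidability passes to subclasses. For undecidability, Lemma~\ref{lem:dual} again lets us restrict attention to soundness. Let $\Gamma=\langle\pi\rangle$. We first check that the two arguments of $\Q_{\cdot,\cdot}$ in the proof of Proposition~\ref{prop:undec} can be chosen in prenex form, with prefixes that are subwords of $\pi$ and of its dual $\overline\pi$, respectively.

In (U1) and (U3), one argument is the given sentence and the other is true. In the remaining cases we may assume that (U1) does not apply, so $\pi$ has exactly two blocks.
\begin{itemize}
\item In (U2), $\pi$ has one of the subwords $\forall\forall\forall\exists$, $\exists\exists\exists\forall$, $\forall\exists\exists\exists$ and $\exists\forall\forall\forall$. In the first two cases, merge~\eqref{eq:sur} into one sentence with prefix $\forall\forall\forall\exists$. In the last two, use one conjunct for each argument.
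\item In (U4), $\pi$ has the subword $\forall\forall\exists$ or $\exists\exists\forall\forall$. Let $\gamma$ be the given sentence. In the first case, merge $\eta\wedge\hat\gamma$ into one sentence with prefix $\forall\forall\exists$. In the second, use $\eta$ and $\hat\gamma$ as the two arguments.
\end{itemize}
After adding dummy quantifiers and renaming variables, the arguments are $\alpha=\pi\bar x\,\alpha_0$ and $\beta=\overline\pi\bar x\,\beta_0$, with $\alpha_0,\beta_0$ quantifier-free. Relativise
\[
\pi\bar x\,\big((\neg\Global\wedge\alpha_0)\vee(\Global\wedge\neg\beta_0)\big)
\]
to $\Dom$, and move the $\Dom$-atoms into the quantifier-free part. The result has prefix $\pi$. It agrees with $\Q_{\alpha,\beta}$ whenever $\Dom$ is nonempty. When $\Dom$ is empty, its truth value depends only on the first letter of $\pi$. The node sees all of $\Dom$, so the two queries have the same counter-examples to soundness.

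The three special cases now follow from Theorem~\ref{thm:main}. For containment in (3), combine~\eqref{eq:cont} with Theorem~\ref{thm:main}.3.
\end{proof}

\end{document}
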